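\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\left(#1\right)}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}

\title{The Geometric Median of Means:\\
an Elementary Proof of the Minsker--Strawn Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minsker and Strawn proved that, for three classes of heavy-tailed distributions in $\R^d$ with covariance $\Sigma$, the geometric median of $k$ block means formed from $N$ observations lies within distance $C\big(\sqrt{\tr(\Sigma)/N}+\sqrt{\|\Sigma\|k/N}\big)$ of the mean with probability at least $1-e^{-\sqrt k}$. We give a short, self-contained proof whose only probabilistic tools are the inequalities of Markov and Chebyshev. It rests on (a) a deterministic bound for the error in terms of the spatial signs of the data about the true mean, and (b) one variance computation that controls these signs for all three classes. No moments beyond the second are needed, and the required number of blocks is an absolute constant. We finish with a short derivation of the quadratic growth inequality of the same authors.
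\end{abstract}

\section{Introduction}
\label{sec:intro}

The geometric median is a classical extension of the median to several dimensions \cite{haldane}. For points $y_1,\ldots,y_k\in\R^d$, it is defined as a minimizer $\wh m=\med(y_1,\ldots,y_k)$ of the convex function
\[
F(z)=\frac1k\sum_{j=1}^k\|z-y_j\|.
\]
Together with the median of means principle of Nemirovski and Yudin \cite{ny}, it gives a practical way to estimate the mean $\mu$ of a heavy-tailed random vector $Y$ with covariance matrix $\Sigma_Y$: split $N$ observations into $k$ blocks, and let $\wh\mu_N$ be the geometric median of the block averages. Minsker \cite{minsker} showed that, for $k$ of order $t\geq1$,
\begin{equation}
\label{eq:basic}
\|\wh\mu_N-\mu\|\leq C\sqrt{\frac{\tr(\Sigma_Y)\,t}{N}}
\end{equation}
with probability at least $1-e^{-t}$. Here and below, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For the optimal estimator of Lugosi and Mendelson \cite{lm}, the product $\tr(\Sigma_Y)\,t$ is replaced by the sum $\tr(\Sigma_Y)+\|\Sigma_Y\|t$. Minsker and Strawn \cite{ms} discovered that the geometric median of means comes part of the way: for three broad classes of distributions and $k$ of order $t^2$, the product can be replaced by $\tr(\Sigma_Y)+\|\Sigma_Y\|t^2$. Our purpose is to give a simple proof of their theorem.

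\subsection{Statistical error bounds}

The only earlier proof known to us is the original one. It splits the error at the population geometric median of a block average. The bias is bounded through negative moments of the norm. These call for small ball estimates at every radius, which are taken from a theorem of Rudelson and Vershynin \cite{rv} and from multivariate forms of Rogozin's inequality \cite{jl,mmx}. The stochastic error is bounded through a uniform lower bound for the Hessian of $F$ near the population median, obtained from the Talagrand--Bousquet inequality, symmetrization and contraction. A Marcinkiewicz--Zygmund inequality carries a moment assumption of order $q>2$ over to the blocks, and the case of small effective rank is referred to \eqref{eq:basic}.

None of these steps is needed if one compares $F(\wh\mu_N)$ directly with $F(\mu)$. The error is then controlled by the unit vectors that point from $\mu$ to the block averages. These vectors are not centered, but the resulting loss is of order $\sqrt{\|\Sigma_Y\|k/N}$, which the theorem allows. Since they are bounded, it suffices to estimate the probability of \emph{one} ball, and only to within the reciprocal of the effective rank. Chebyshev's inequality does that.

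Several ingredients have antecedents, although we prove everything that we use. From \cite{ms} we keep the idea of measuring the spread of a distribution by the norm of its spatial sign covariance matrix (centered there at the median), and the volume estimate in Lemma \ref{lem:volume}. The majority argument that opens the proof of Lemma \ref{lem:det} is that of \cite[Lemma 2.1]{minsker}. Lemma \ref{lem:conc} reduces vector concentration to scalar concentration by a pathwise inequality. This method is due to Rakhlin and Sridharan \cite{rs}, and projection on the direction of the running sum is used in this way by Cutkosky and Mehta \cite{cm}. The variance of the off-diagonal sum in Lemma \ref{lem:sum} is familiar from high-dimensional testing \cite{cq}.

\subsection{Numerical error bounds}

A second result of \cite{ms} is a lower bound for $F(z)-F(\wh m)$ in terms of $\|z-\wh m\|$, which certifies the accuracy of a computed median. Its proof integrates a second derivative twice, and implicitly contains the inequality of our Lemma \ref{lem:point}; Sch\"otz \cite{schotz} has related variance inequalities in Hadamard spaces. We verify this inequality in three lines of algebra. Applied at the mean, it drives the statistical bound. Applied at the median, it gives back the numerical one.

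\subsection{Organization}

Section \ref{sec:main} contains the definitions and the two statements. The main theorem is proved in Section \ref{sec:stat}. Section \ref{sec:num}, which is not needed for the main theorem, treats quadratic growth.

\section{Main results}
\label{sec:main}

Let $Y_1,\ldots,Y_N$ be independent copies of a random vector $Y\in\R^d$ with mean $\mu$ and covariance matrix $\Sigma_Y\neq0$. Fix disjoint sets $G_1,\ldots,G_k\subseteq\{1,\ldots,N\}$ of size $n=\lfloor N/k\rfloor$ and put
\[
\bar Y_j=\frac1n\sum_{i\in G_j}Y_i,\qquad \wh\mu_N=\med(\bar Y_1,\ldots,\bar Y_k).
\]
When the median is not unique, our bounds hold for all minimizers simultaneously. We write $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|\geq1$ for the effective rank and $M(X)$ for the essential supremum of the density of $X$. The distributions under consideration are the following.

\begin{enumerate}
\item \textbf{Independent factors}, $\mathcal P_1(M_0)$. Here $Y=AX$ for a deterministic matrix $A$, and the coordinates $X_i$ of $X$ are independent, with mean zero, variance one and $M(X_i)\leq M_0$.
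\item \textbf{Well-conditioned covariance}, $\mathcal P_2(M_0,R)$. Here $Y$ has a density with respect to volume on a subspace $L$ of some dimension $\ell\geq1$ and, with $\Sigma_Y$ regarded as an operator on $L$,
\[
M\big(\Sigma_Y^{-1/2}Y\big)\leq M_0^{\ell},\qquad
\tr(\Sigma_Y)\leq R\,\ell\,(\det\Sigma_Y)^{1/\ell}.
\]
\item \textbf{Signal plus noise}, $\mathcal P_3(M_0,R,h)$. Here $Y=X+\xi$, where $X$ and $\xi$ are independent, the law of $X$ is in $\mathcal P_2(M_0,R)$, and $\tr(\Sigma_\xi)\leq h\tr(\Sigma_X)$.
\end{enumerate}
These are the classes of \cite{ms} with the conditions on moments of order $q>2$ deleted. The next statement therefore contains \cite[Theorem 2.1]{ms}. Set
\begin{equation}
\label{eq:theta}
\theta=\min\left(1,\ \frac{1}{70\,M_0^2R(1+h)^3}\right),
\end{equation}
where $R=1$ for the class $\mathcal P_1$, and $h=0$ for the classes $\mathcal P_1$ and $\mathcal P_2$.

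\begin{theorem}
\label{th:main}
Let the law of $Y$ lie in $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$, and let $576\leq k\leq N$. Then, with probability at least $1-e^{-\sqrt k}$,
\begin{equation}
\label{eq:main}
\|\wh\mu_N-\mu\|\leq272\left(\sqrt{\frac{\tr(\Sigma_Y)}{N}}+\frac7\theta\sqrt{\|\Sigma_Y\|}\sqrt{\frac kN}\right).
\end{equation}
\end{theorem}

\begin{remark}
The constants depend neither on $d$ nor on $\ell$, and we have not optimized them. For the class $\mathcal P_1$, the coefficient of the second term is quadratic in $M_0$. The statement in \cite{ms} leaves this dependence unspecified, but its proof gives a linear one, for $k$ above a threshold that depends on $M_0$ and on the moment assumption.
\end{remark}

The central object in the proof is the \emph{spatial sign} $\sgn(y)=y/\|y\|$, with $\sgn(0)=0$. For a centered random vector $Z$, define
\[
\Delta_Z=\big\|\E\big[\sgn(Z)\sgn(Z)^T\big]\big\|=\sup_{\|v\|=1}\E\dotp{\sgn(Z)}{v}^2.
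\]
We will see that the geometric median of $k$ independent copies of any such $Z$ has norm at most of order $\sqrt{\tr(\Sigma_Z)/k}+\sqrt{\Delta_Z\tr(\Sigma_Z)}$ with probability at least $1-e^{-\sqrt k}$ (Proposition \ref{prop:dev}). When $Z$ is a centered block average, $\Delta_Z\tr(\Sigma_Z)$ is at most of order $\|\Sigma_Z\|$ (Lemmas \ref{lem:volume} and \ref{lem:sum}). These two facts give \eqref{eq:main}.

The second statement is deterministic.

\begin{theorem}
\label{th:growth}
Let $y_1,\ldots,y_k\in\R^d$ sum to zero. Put $\wh\Sigma=\frac1k\sum_jy_jy_j^T$ and $m_p=\frac1k\sum_j\|y_j\|^p$, and suppose that $a:=\tr(\wh\Sigma)-\|\wh\Sigma\|>0$. Then every $z\in\R^d$ satisfies
\[
F(z)-F(\wh m)\geq\frac{a\|z-\wh m\|^2}{2b^2(\|z-\wh m\|+b)},\qquad\text{where }\ b=\frac{4m_1^3+3m_1m_2+m_3}{a}.
\]
\end{theorem}

The lower bound decreases in $b$, so this implies \cite[Theorem 2.3]{ms}, where $b=(20m_1^3+6m_1m_2+m_3)/a$.

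\section{Statistical error bounds}
\label{sec:stat}

Subsection \ref{ssec:ball} bounds $\Delta_Z$. Subsections \ref{ssec:det} and \ref{ssec:dev} bound the median in terms of $\Delta_Z$, and Subsection \ref{ssec:mom} combines the two.

\subsection{Preliminaries: small ball probabilities at one radius}
\label{ssec:ball}

Let $0<\theta\leq1$. Call a centered random vector $V$ with covariance $\Sigma_V\neq0$ \emph{$\theta$-spread} if
\[
\pr{\|V\|^2<\theta\tr(\Sigma_V)}\leq\frac{1}{2\,r(\Sigma_V)}.
\]
This property is preserved when $V$ is multiplied by a nonzero scalar.

\begin{lemma}
\label{lem:volume}
If the law of $Y$ lies in $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$, then $Y-\mu$ is a sum of finitely many independent $\theta$-spread vectors, with $\theta$ given by \eqref{eq:theta}.
\end{lemma}

\begin{proof}
Let $Y=X+\xi$ be as in $\mathcal P_3$; the class $\mathcal P_2$ is the case $\xi=0$, $h=0$. We show that $Y-\mu$ is itself $\theta$-spread. By a change of variables, the density of $X$ on $L$ is at most
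\[
\frac{M_0^\ell}{\sqrt{\det\Sigma_X}}\leq\left(\frac{M_0^2R\,\ell}{\tr(\Sigma_X)}\right)^{\ell/2}.
\]
The intersection of $L$ with any ball of radius $s$ in $\R^d$ has $\ell$-dimensional volume at most
$\int_{\R^\ell}e^{\ell(1-\|x\|^2/s^2)/2}\,dx=(2\pi es^2/\ell)^{\ell/2}$.
Take $s^2=\theta\tr(\Sigma_Y)\leq\theta(1+h)\tr(\Sigma_X)$ and condition on $\xi$. Since $8\pi e<70$ and $2^\ell\geq2\ell$,
\[
\pr{\|Y-\mu\|<s}\leq\big(2\pi e\,\theta M_0^2R(1+h)\big)^{\ell/2}\leq\big(2(1+h)\big)^{-\ell}\leq\frac1{2(1+h)\ell}.
\]
This suffices, because $\|\Sigma_Y\|\geq\|\Sigma_X\|$ and hence $r(\Sigma_Y)\leq(1+h)\,r(\Sigma_X)\leq(1+h)\ell$.

In the class $\mathcal P_1$ we have $Y=\sum_iX_iA_i$, the sum running over the nonzero columns $A_i$ of $A$. The summands are independent and centered, and the law of each is in $\mathcal P_2(M_0,1)$ with $\ell=1$. By the first part, they are $\theta$-spread.
\end{proof}

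\begin{lemma}
\label{lem:sum}
If $Z$ is a sum of finitely many independent $\theta$-spread vectors, then
\[
\Delta_Z\tr(\Sigma_Z)\leq100\,\theta^{-2}\|\Sigma_Z\|.
\]
\end{lemma}

\begin{proof}
Write $Z=\sum_iV_i$. Let $\Sigma_i$ be the covariance of $V_i$, and put $\tau_i=\tr(\Sigma_i)$, $\tau=\tr(\Sigma_Z)$ and $\lambda=\|\Sigma_Z\|$. Since $\Sigma_Z=\sum_i\Sigma_i$, we have $\sum_i\tau_i=\tau$ and $\|\Sigma_i\|\leq\lambda$. Expanding the square gives
\[
\|Z\|^2\geq\theta W+Q,\qquad W=\sum_i\tau_i\,\mathbf 1\{\|V_i\|^2\geq\theta\tau_i\},\qquad Q=2\sum_{i<j}\dotp{V_i}{V_j}.
\]
The indicators are independent, and the $i$-th one vanishes with probability at most $\|\Sigma_i\|/(2\tau_i)\leq1/2$. Thus
\[
\E W\geq\frac\tau2,\qquad\var(W)\leq\frac12\sum_i\tau_i\|\Sigma_i\|\leq\frac{\lambda\tau}2.
\]
As the $V_i$ are independent and centered, the terms of $Q$ are centered and uncorrelated, with $\E\dotp{V_i}{V_j}^2=\tr(\Sigma_i\Sigma_j)$. Thus
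\[
\E Q=0,\qquad\var(Q)=4\sum_{i<j}\tr(\Sigma_i\Sigma_j)\leq2\tr(\Sigma_Z^2)\leq2\lambda\tau.
\]
Consequently $\theta W+Q$ has mean at least $\theta\tau/2$ and variance at most $2\var(W)+2\var(Q)\leq5\lambda\tau$. By Chebyshev's inequality, for every unit vector $v$,
\[
\E\dotp{\sgn(Z)}{v}^2\leq\pr{\|Z\|^2<\frac{\theta\tau}4}+\frac{4\,\E\dotp Zv^2}{\theta\tau}
\leq\frac{80\lambda}{\theta^2\tau}+\frac{4\lambda}{\theta\tau}\leq\frac{100\lambda}{\theta^2\tau}.\qedhere
\]
\end{proof}

\subsection{A deterministic upper bound for the median}
\label{ssec:det}

We start from a quantitative form of the convexity of the norm.

\begin{lemma}
\label{lem:point}
Let $y,u,z\in\R^d$ satisfy $y=\|y\|u$, $\|u\|\leq1$ and $z\neq0$. Then
\[
\|y-z\|-\|y\|\geq-\dotp uz+\frac{\|z\|^2-\dotp uz^2}{2(\|y\|+\|z\|)}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\|y-z\|$ and $\beta=\|y\|-\dotp uz$. Then $\alpha^2-\beta^2=\|z\|^2-\dotp uz^2\geq0$. Hence $\alpha\geq|\beta|$, and $\alpha^2-\beta^2\leq2\alpha(\alpha-\beta)\leq2(\|y\|+\|z\|)(\alpha-\beta)$.
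\end{proof}

Let $\|\cdot\|_F$ denote the Frobenius norm.

\begin{lemma}
\label{lem:det}
Let $y_1,\ldots,y_k\in\R^d$, $u_j=\sgn(y_j)$ and $\rho>0$. If $\|y_j\|>\rho$ for at most $k/4$ indices $j$, then every geometric median $\wh m$ of these points satisfies
\[
\|\wh m\|\leq\frac{16\rho}{k}\max\Bigg(\bigg\|\sum_{j=1}^ku_j\bigg\|,\ \bigg\|\sum_{j=1}^ku_ju_j^T\bigg\|_F\Bigg).
\]
\end{lemma}

\begin{proof}
We may assume that $\wh m=sv$ with $s>0$ and $\|v\|=1$. Since $F(\wh m)\leq F(0)$,
\begin{equation}
\label{eq:compare}
\sum_{j=1}^k\big(\|y_j-sv\|-\|y_j\|\big)\leq0.
\end{equation}
Every term is at least $-s$, and the terms with $\|y_j\|\leq\rho$ are at least $s-2\rho$. If $s>3\rho$, the latter exceed $s/3$, and the sum exceeds $\frac{3k}4\cdot\frac s3-\frac k4\cdot s=0$. Therefore $s\leq3\rho$.

Now apply Lemma \ref{lem:point} to each term of \eqref{eq:compare} and multiply by $2/s$:
\[
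\sum_{j=1}^k\frac{s}{\|y_j\|+s}\big(1-\dotp{u_j}v^2\big)\leq2\sum_{j=1}^k\dotp{u_j}v.
\]
All the ratios $s/(\|y_j\|+s)$ lie in $[0,1]$, and at least $3k/4$ of them are no smaller than $s/(4\rho)$. It follows that
\[
\frac{3ks}{16\rho}\leq2\sum_{j=1}^k\dotp{u_j}v+\sum_{j=1}^k\dotp{u_j}v^2
\leq2\bigg\|\sum_{j=1}^ku_j\bigg\|+\bigg\|\sum_{j=1}^ku_ju_j^T\bigg\|_F.\qedhere
\]
\end{proof}

\subsection{The geometric median: deviations from the mean}
\label{ssec:dev}

Lemma \ref{lem:det} involves three sums of bounded terms: a count, a sum of vectors and a sum of matrices. One estimate handles all three. It does not require the summands to be centered.

\begin{lemma}
\label{lem:conc}
Let $V_1,\ldots,V_k$ be independent copies of a random element $V$ of a Euclidean space. Suppose that $\|V\|\leq1$ and that $\E|\dotp Vw|\leq\sigma$ for all unit vectors $w$. Then for any $t>0$, with probability at least $1-e^{-t}$,
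\[
\|V_1+\ldots+V_k\|\leq\sqrt k+2k\sigma+t.
\]
\end{lemma}

\begin{proof}
Set $S_j=V_1+\ldots+V_j$, $\eta_j=|\dotp{V_j}{\sgn(S_{j-1})}|\in[0,1]$ and $H_j=\eta_1+\ldots+\eta_j$, with $S_0=0$ and $H_0=0$. Then $\|S_j\|\leq\sqrt j+H_j$ by induction on $j$, since
\[
\|S_j\|^2\leq\big(\|S_{j-1}\|+\eta_j\big)^2+1\leq\big(\sqrt{j-1}+H_j\big)^2+1\leq\big(\sqrt j+H_j\big)^2.
\]
As $e^x\leq1+2x$ on $[0,1]$, we have $\E[e^{\eta_j}\mid V_1,\ldots,V_{j-1}]\leq1+2\sigma$, and so $\E e^{H_k}\leq e^{2k\sigma}$. By Markov's inequality, $\pr{H_k>2k\sigma+t}\leq e^{-t}$.
\end{proof}

\begin{proposition}
\label{prop:dev}
Let $Z_1,\ldots,Z_k$ be independent copies of a centered random vector $Z$ with covariance $\Sigma_Z\neq0$, and let $t>0$ satisfy $\sqrt k+t\leq k/8$. Then, with probability at least $1-3e^{-t}$,
\[
\|\med(Z_1,\ldots,Z_k)\|\leq64\sqrt{\tr(\Sigma_Z)}\left(\frac{\sqrt k+t}{k}+2\sqrt{\Delta_Z}\right).
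\]
\end{proposition}

\begin{proof}
Put $\rho=4\sqrt{\tr(\Sigma_Z)}$ and $U=\sgn(Z)$. We use Lemma \ref{lem:conc} for three choices of $V$.
\begin{enumerate}
\item[(a)] For $V=\mathbf 1\{\|Z\|>\rho\}\in\R$, Markov's inequality allows $\sigma=1/16$.
\item[(b)] For $V=U\in\R^d$, the Cauchy--Schwarz inequality allows $\sigma=\sqrt{\Delta_Z}$.
\item[(c)] For $V=UU^T$, in the space of matrices with the Frobenius norm, $\sigma=\sqrt{\Delta_Z}$ is again allowed. Indeed, if $\|B\|_F=1$, then
\[
\big(\E|\dotp U{BU}|\big)^2\leq\E\|BU\|^2=\tr\big(B\,\E[UU^T]\,B^T\big)\leq\Delta_Z.
\]
\end{enumerate}
With probability at least $1-3e^{-t}$, all three conclusions hold. By (a), at most $\sqrt k+k/8+t\leq k/4$ of the $Z_j$ then have norm greater than $\rho$, so Lemma \ref{lem:det} applies to $y_j=Z_j$. By (b) and (c), the maximum in that lemma is at most $\sqrt k+2k\sqrt{\Delta_Z}+t$.
\end{proof}

\subsection{Application to the median of means estimator}
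\label{ssec:mom}

\begin{proof}[Proof of Theorem \ref{th:main}]
The vectors $Z_j=\bar Y_j-\mu$ are independent copies of $Z=\frac1n\sum_{i=1}^n(Y_i-\mu)$, and $\wh\mu_N-\mu$ is their geometric median. By Lemma \ref{lem:volume}, each $(Y_i-\mu)/n$, and hence $Z$, is distributed as a finite sum of independent $\theta$-spread vectors. Lemma \ref{lem:sum} gives $\sqrt{\Delta_Z\tr(\Sigma_Z)}\leq10\,\theta^{-1}\sqrt{\|\Sigma_Z\|}$.

Since $k\geq576$, we have $3\sqrt k\leq k/8$ and may take $t=2\sqrt k$ in Proposition \ref{prop:dev}. Thus, with probability at least $1-3e^{-2\sqrt k}\geq1-e^{-\sqrt k}$,
\[
\|\wh\mu_N-\mu\|\leq192\sqrt{\frac{\tr(\Sigma_Z)}k}+\frac{1280}\theta\sqrt{\|\Sigma_Z\|}.
\]
Finally, $\Sigma_Z=\Sigma_Y/n$ and $1/n\leq2k/N$. As $192\sqrt2<272$ and $1280<7\cdot192$, inequality \eqref{eq:main} follows.
\end{proof}

\begin{remark}
Densities were used only in Lemma \ref{lem:volume}. Inequality \eqref{eq:main} therefore holds whenever $Y-\mu$ is a finite sum of independent $\theta$-spread vectors. This includes discrete laws: for example, $\theta=1$ works for $Y=AX$ when the coordinates of $X$ are independent symmetric signs.
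\end{remark}

\section{Numerical error bounds}
\label{sec:num}

Here Lemma \ref{lem:point} takes the place of the double integration in \cite[Section 4.3]{ms}. The choice of weights and the use of Jensen's inequality follow that paper.

\begin{proof}[Proof of Theorem \ref{th:growth}]
We may assume that $z-\wh m=sv$ with $s>0$ and $\|v\|=1$. Let $\gamma_j=\|y_j-\wh m\|$. Since $0$ is a subgradient of $F$ at $\wh m$, there are vectors $u_j$ with $\|u_j\|\leq1$, $y_j-\wh m=\gamma_ju_j$ and $\sum_ju_j=0$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and set
\[
w_j=\frac{\|\Pi(y_j-\wh m)\|^2}k=\frac{\gamma_j^2\big(1-\dotp{u_j}v^2\big)}k,\qquad\varphi(\gamma)=\frac1{\gamma^2(\gamma+s)}.
\]
Apply Lemma \ref{lem:point} to the triples $(y_j-\wh m,u_j,sv)$ and average over $j$. The linear terms cancel, leaving
\[
F(z)-F(\wh m)\geq\frac{s^2}{2k}\sum_{j=1}^k\frac{1-\dotp{u_j}v^2}{\gamma_j+s}\geq\frac{s^2}2\sum_{j:\,w_j>0}w_j\varphi(\gamma_j).
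\]
Because $\sum_jy_j=0$, we have
\[
w:=\sum_jw_j\geq\frac1k\sum_j\|\Pi y_j\|^2=\tr(\wh\Sigma)-\dotp{\wh\Sigma v}v\geq a.
\]
For the same reason $\|\wh m\|\leq F(\wh m)\leq F(0)=m_1$, whence
\[
\sum_jw_j\gamma_j\leq\frac1k\sum_j\gamma_j^3\leq\frac1k\sum_j(m_1+\|y_j\|)^3=ab.
\]
The function $\varphi$ is decreasing on $(0,\infty)$, and it is convex because $\log\varphi$ is. By Jensen's inequality,
\[
\sum_{j:\,w_j>0}w_j\varphi(\gamma_j)\geq w\,\varphi\bigg(\frac1w\sum_jw_j\gamma_j\bigg)\geq a\,\varphi(b),
\]
which is the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cq}
S.~X. Chen and Y.-L. Qin, \emph{A two-sample test for high-dimensional data with applications to gene-set testing}, Ann. Statist., 38 (2010), pp.~808--835.

\bibitem{cm}
A.~Cutkosky and H.~Mehta, \emph{High-probability bounds for non-convex stochastic optimization with heavy tails}, in Advances in Neural Information Processing Systems 34, 2021.

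\bibitem{haldane}
J.~B.~S. Haldane, \emph{Note on the median of a multivariate distribution}, Biometrika, 35 (1948), pp.~414--417.

\bibitem{jl}
T.~Ju\v{s}kevi\v{c}ius and J.~D. Lee, \emph{Small ball probabilities, maximum density and rearrangements}, preprint, 2015.

\bibitem{lm}
G.~Lugosi and S.~Mendelson, \emph{Sub-Gaussian estimators of the mean of a random vector}, Ann. Statist., 47 (2019), pp.~783--794.

\bibitem{mmx}
M.~Madiman, J.~Melbourne, and P.~Xu, \emph{Rogozin's convolution inequality for locally compact groups}, preprint, 2017.

\bibitem{minsker}
S.~Minsker, \emph{Geometric median and robust estimation in Banach spaces}, Bernoulli, 21 (2015), pp.~2308--2335.

\bibitem{ms}
S.~Minsker and N.~Strawn, \emph{The geometric median and applications to robust mean estimation}, arXiv:2307.03111, 2023; SIAM J. Math. Data Sci., 6 (2024). Numbering and comparisons refer to the arXiv version.

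\bibitem{ny}
A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{rs}
A.~Rakhlin and K.~Sridharan, \emph{On equivalence of martingale tail bounds and deterministic regret inequalities}, arXiv:1510.03925, 2015.

\bibitem{rv}
M.~Rudelson and R.~Vershynin, \emph{Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. IMRN, (2015), pp.~9594--9617.

\bibitem{schotz}
C.~Sch\"otz, \emph{Variance inequalities for transformed Fr\'echet means in Hadamard spaces}, arXiv:2310.13668, 2023.

\end{thebibliography}

\end{document}
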